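# Sharp Bounds for Nonsmooth Convex Minimization With All ε-Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a minimization method can gain by calculating many ε-subgradients at each trial point. Let $f$ be convex and $L$-Lipschitzian, with a minimizer within distance $D$ of the origin, and let one call return all ε-subgradients at a point together with their linearization errors. For $0<\varepsilon\le LD$ and $0\le\eta<LD/2$, the number of calls that a deterministic method needs in high dimension to guarantee accuracy $\eta$ is of exact order $\min\{(LD/\eta)^2,(LD/\varepsilon)^{2/5}\}$. When this quantity is large, randomization does not lower its order. Only calls are counted, not the work between them.

## 1. Introduction

This paper gives lower bounds, and methods attaining them, for minimizing a convex function $f\colon R^N\to R$ by means of ε-subgradients. Kiwiel's descent method [9] needs one ε-subgradient per trial point. In Section 2 of [9] it is observed that several may be calculated instead, particularly for max-type functions, and that the convergence theory allows this. We ask how far such a modification can reduce the number of trial points.

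To cover every way of choosing the additional subgradients, we supply them all. A *call* at $x$ with tolerance $\varepsilon>0$ returns the set of *cuts*

$$C_\varepsilon f(x)=\{\ell \text{ affine}:\ \ell\le f \text{ on } R^N,\ \ \ell(x)\ge f(x)-\varepsilon\}. \tag{1}$$

This set is nonempty, convex and compact, and the slopes of its members form the ε-subdifferential $\partial_\varepsilon f(x)$. It determines $f(x)$ and the answers at $x$ for all smaller tolerances. If $f=\sup_u\phi_u$ with each $\phi_u$ convex, it contains every linearization at $x$ of every $\phi_u$ with $\phi_u(x)\ge f(x)-\varepsilon$.

A *method with $n$ calls* chooses points $x^k\in R^N$ and tolerances $\varepsilon_k>0$, $k=1,\dots,n$, and then outputs $x^{n+1}$. Each choice may depend arbitrarily on the earlier answers. The *error* is $f(x^{n+1})-\min f$. The algorithm of [9], supplied with any number of cuts selected from (1), is such a method with one call per trial point. Its reevaluations at old points use smaller tolerances and need no new call.

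Let $F_N(L,D)$ be the class of convex $L$-Lipschitzian functions on $R^N$ that have a minimizer of norm at most $D$. Suppose that $L$ and $D$ are known, that the tolerances are at most $\varepsilon$, and that $K=LD/\varepsilon\ge1$. Our main result is a threshold at $n\approx K^{2/5}$.

* If $8n^2\sqrt{n+1}\le K$ and $N>n$, every deterministic method has worst-case error at least $LD/(4\sqrt{n+1})$ (Theorem 4.3). This is the order achieved with one subgradient per point. In higher dimension a bound of the same form holds for randomized methods (Theorem 5.2).
* In every dimension, $310K^{2/5}$ calls suffice to find an exact minimizer (Theorem 3.2).

We also treat varying tolerances, and we find the dimension-free deterministic complexity, up to absolute constants, when a bound $\Delta$ on $f(0)-\min f$ is known (Theorem 5.1).

With one subgradient per point, the minimax error in high dimension has order $LD/\sqrt n$ (Nemirovsky and Yudin [10]). Its exact value is given by Drori and Teboulle [6], and suitably tuned bundle methods attain its order [5]. These lower bounds assume a local oracle, whereas (1) depends on $f$ far from $x$.

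We know of two earlier estimates that bear on (1). The ε-descent method of Bertsekas and Mitter [3] uses the whole ε-subdifferential and reaches accuracy $\varepsilon$ in about $\Delta/\varepsilon$ iterations. Next, (1) determines $f$ on the ball of radius $\varepsilon/(2L)$ about $x$, and Carmon et al. [4] showed that the optimal exponent for oracles revealing a function on a ball is $2/3$. Here this corresponds to $K^{2/3}$ calls, up to logarithms. Their lower bound does not carry over to (1). It uses a maximum of shifted linear functions with orthogonal slopes, and a cut may mix the active piece with a small multiple of any other piece, so that one answer involves them all. Our examples conceal the undiscovered pieces by adding further ones, and the cost of doing so produces the exponent $2/5$.

Sections 2 and 3 contain the upper bounds. The deterministic lower bounds are in Section 4. Section 5 deals with a known initial error and with randomization, and Section 6 concludes the paper.

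We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. A *tangent* of $f$ at $x$ is an affine $\ell\le f$ with $\ell(x)=f(x)$. Three standard facts will be used.

**(A)** Let $S$ be a nonempty compact convex set of affine functions, $Y$ a nonempty closed convex set, and $\ell_0$ an affine function with $\max_{\ell\in S}\ell\ge\ell_0$ on $Y$. Then some $\ell\in S$ satisfies $\ell\ge\ell_0$ on $Y$. This follows from the minimax theorem [13, Corollary 37.3.2].

**(B)** If a finite concave function on $R^N$ lies below a finite convex one, then an affine function lies between them [13, Theorem 31.1].

**(C)** For $f\in F_N(L,D)$, the projected subgradient method finds in $n$ calls a point $u$ with $|u|\le D$ and $f(u)-\min f\le LD/\sqrt n$ (see [10]).

## 2. The Method

A call at $x$ yields the model

$$\hat f(y)=\max\{\ell(y):\ell\in C_\varepsilon f(x)\}\le f(y).$$

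We shall minimize the model and move towards its minimizer, but only up to a point where the model is known to be exact. The next lemma supplies that point. It is a form of the classical description of the support function of $\partial_\varepsilon f(x)$; see [8, Chapter XI].

**LEMMA 2.1.** *Let $y\in R^N$, $x_s=x+s(y-x)$ and $\lambda(s)=(1-s)(f(x)-\varepsilon)+s\hat f(y)$. There is a least $t\in[0,1]$ with $\hat f(x_t)=\lambda(t)$. It satisfies $t>0$ and $f(x_t)=\lambda(t)$.*

*Proof.* The continuous function $\hat f(x_s)-\lambda(s)$ equals $\varepsilon$ at $0$ and vanishes at $1$. Hence $t$ exists and is positive.

Let $0\le s<t$, and let $\ell\in C_\varepsilon f(x)$ attain $\hat f(x_s)$. Since $\ell(x_s)>\lambda(s)$ and $\ell(y)\le\hat f(y)$, we have $\ell(x)>f(x)-\varepsilon$. If $\ell'$ is a tangent of $f$ at $x_s$, then $(1-w)\ell+w\ell'\in C_\varepsilon f(x)$ for small $w>0$. Thus $\hat f(x_s)\ge(1-w)\hat f(x_s)+wf(x_s)$, which gives $\hat f(x_s)=f(x_s)$. Now let $s\uparrow t$. ∎

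The following algorithm minimizes $f$ over a known compact convex set $X$.

**ALGORITHM 2.2.**

*Step 0 (Initialization).* Take $x^1\in X$ and put $k=1$.

*Step 1 (Model minimization).* Make a call at $x^k$ with tolerance $\varepsilon_k$, and let $\hat f^k$ be the resulting model. Find a minimizer $y^k$ of $\hat f^k$ over $X$, and put $b_{k+1}=\hat f^k(y^k)$.

*Step 2 (Stepsize selection).* Let $t_k$ be given by Lemma 2.1 for $x=x^k$ and $y=y^k$. Put $x^{k+1}=x^k+t_k(y^k-x^k)$, so that

$$f(x^{k+1})=(1-t_k)(f(x^k)-\varepsilon_k)+t_kb_{k+1}. \tag{2}$$

*Step 3 (Stopping test).* Put $G_{k+1}=f(x^{k+1})-b_{k+1}$. If $G_{k+1}=0$, output $x^{k+1}$. Otherwise replace $k$ by $k+1$ and return to Step 1.

Steps 2 and 3 use only the model, so an iteration costs one call. Since $b_{k+1}\le\min_Xf$, we have

$$0\le f(x^{k+1})-\min_Xf\le G_{k+1}.$$

In particular, the output minimizes $f$ over $X$.

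The algorithm is of conditional gradient type. Nonsmooth methods of this type with enlarged sets of subgradients have been studied before, for instance by Ravi, Collins and Singh [11]. The point of Step 2 is that a cut certifying the lower bound $b_{k+1}$ becomes a tangent at $x^{k+1}$. The next call must then raise the lower bound as well as lower the objective, unless it ends the run.

## 3. Convergence

Call a number $G$ *admissible* at $x\in X$ if some tangent of $f$ at $x$ is at least $f(x)-G$ throughout $X$. If $f$ has a subgradient of norm at most $\sigma$ at $x$, and $X$ lies within distance $\rho$ of $x$, then $\sigma\rho$ is admissible.

**THEOREM 3.1.** *Let $G_1$ be admissible at $x^1$, and put $d_k=f(x^k)-f(x^{k+1})$. At every iteration $k$ at which Algorithm 2.2 does not stop,*

$$d_k>\varepsilon_k,\qquad \sqrt{G_{k+1}}\le\sqrt{G_k}-\sqrt{\varepsilon_k},\qquad G_{k+1}\le\frac{G_k}{1+\varepsilon_k/d_k}. \tag{3}$$

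*In particular, if $\varepsilon_k=\varepsilon$ for all $k$, the algorithm stops after at most $1+\sqrt{G_1/\varepsilon}$ calls.*

*Proof.* Put $b_1=f(x^1)-G_1$. We first show that for each $k$ there is a tangent $\ell^k$ at $x^k$ with $\ell^k\ge b_k$ on $X$. For $k=1$ this is the hypothesis. By (A), some $\ell^{k+1}\in C_{\varepsilon_k}f(x^k)$ is at least $b_{k+1}$ on $X$. By (2),

$$\ell^{k+1}(x^{k+1})\ge(1-t_k)(f(x^k)-\varepsilon_k)+t_kb_{k+1}=f(x^{k+1}),$$

so $\ell^{k+1}$ is a tangent at $x^{k+1}$.

Suppose that $G_{k+1}>0$, and write $t=t_k$. By (2), $G_{k+1}=(1-t)(f(x^k)-\varepsilon_k-b_{k+1})$. Hence $t<1$ and

$$d_k-\varepsilon_k=\frac{t}{1-t}\,G_{k+1}>0 .$$

Comparing (2) with $f(x^{k+1})\ge\ell^k(x^{k+1})\ge(1-t)f(x^k)+tb_k$ gives

$$b_{k+1}-b_k\ge\frac{1-t}{t}\,\varepsilon_k .$$

Multiplying these two relations, we obtain

$$(d_k-\varepsilon_k)(b_{k+1}-b_k)\ge\varepsilon_kG_{k+1}. \tag{4}$$

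Consequently

$$G_k=G_{k+1}+\varepsilon_k+(d_k-\varepsilon_k)+(b_{k+1}-b_k)\ge G_{k+1}+\varepsilon_k+2\sqrt{\varepsilon_kG_{k+1}},$$

which is the second inequality in (3). The third follows from (4), because $G_k-G_{k+1}\ge b_{k+1}-b_k\ge\varepsilon_kG_{k+1}/d_k$. ∎

For $f\in F_N(L,D)$ we may take $x^1=0$, $X=\{|x|\le D\}$ and $G_1=LD$, which gives $1+\sqrt K$ calls. To do better we need a starting point at which $f$ has a small subgradient. We obtain one by exactly minimizing a perturbed function. The perturbation is that of Ekeland's principle [7], and applying it recursively is in the spirit of Allen-Zhu's recursive regularization [1].

**THEOREM 3.2.** *Let $K=LD/\varepsilon\ge1$. For every $N$, a deterministic method finds an exact minimizer of each $f\in F_N(L,D)$ with at most $310K^{2/5}$ calls of tolerance $\varepsilon$.*

*Proof.* We first show that, if $\psi$ is a known finite convex function, one call for $f$ answers the same call for $f+\psi$. Let $\ell\in C_\varepsilon(f+\psi)(x)$. By (B) there is an affine $\ell'$ with $\ell-\psi\le\ell'\le f$. Then $\ell'(x)\ge f(x)-\varepsilon$, so $\ell\le\hat f+\psi$. Since $\hat f\le f$, with equality at $x$, it follows that

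$$C_\varepsilon(f+\psi)(x)=C_\varepsilon(\hat f+\psi)(x). \tag{5}$$

We now prove that $2+308K^{2/5}$ calls suffice for every $K>0$. For $K\le1$ this follows from the bound $1+\sqrt K$. Let $K>1$, and assume the claim for $K/4$. Put $p=\lceil K^{2/5}\rceil$ and $\sigma=L/\sqrt p$.

By (C), $64p\le128K^{2/5}$ calls give a point $u$ with $|u|\le D$ and $f(u)-\min f\le\sigma D/8$. The function $f+\sigma|\cdot-u|$ is coercive and $2L$-Lipschitzian. Each of its minimizers $w$ satisfies $\min f+\sigma|w-u|\le f(u)$, so $|w-u|\le D/8$. With $u$ as the origin, this function belongs to $F_N(2L,D/8)$, for which $K$ is replaced by $K/4$. By (5) and the inductive assumption, such a $w$ is found in $2+308(K/4)^{2/5}$ calls.

By the optimality of $w$, the function $f$ has a subgradient of norm at most $\sigma$ at $w$. The ball $X$ of radius $3D$ about $w$ contains a minimizer of $f$, and $3\sigma D$ is admissible at $w$. Algorithm 2.2, started at $w$, therefore finishes within

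$$1+\sqrt{3K/\sqrt p}\le3K^{2/5}$$

calls. Since $128+3+308\cdot4^{-2/5}<308$, the claim follows. ∎

## 4. Lower Bounds

We construct $f$ while the method runs, as in [10]. In the next lemma, $h$ stands for the part of $f$ already fixed and $U$ for an upper bound on all pieces that may be added later. One convex combination of $h$ and $U$ hides the later choices from a call.

**LEMMA 4.1.** *Let $h$ and $U$ be finite polyhedral convex functions, let $0<c<1$, and suppose that $h(x)-U(x)\ge\varepsilon/c$. Then every convex $f$ with*

$$\max\{h,(1-c)h+cU\}\le f\le\max\{h,U\} \tag{6}$$

*satisfies $C_\varepsilon f(x)=C_\varepsilon\max\{h,U\}(x)$.*

*Proof.* All three members of (6) equal $h(x)$ at $x$, so the inclusion $\subset$ is clear. Let $\ell\in C_\varepsilon\max\{h,U\}(x)$. Applying (A) to the convex hull of the affine pieces of $h$ and $U$, we get $\ell\le(1-w)h+wU$ for some $w\in[0,1]$. At $x$ this gives $h(x)-\varepsilon\le h(x)-w\varepsilon/c$, so $w\le c$. Hence $(1-w)h+wU$ is a convex combination of $h$ and $(1-c)h+cU$, and $\ell\le f$. ∎

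**PROPOSITION 4.2.** *Let $n\ge0$ and $q\ge1$ be integers, $N\ge q(n+1)$, and $0<\gamma_1\le LD/\sqrt{n+1}$. Consider a deterministic method with $n$ calls. Suppose that, for $k=1,\dots,n$, once it has chosen $\varepsilon_k$ we can choose $c_k\in(0,1)$ and $\gamma_{k+1}>0$ with*

$$(1+c_k/q)\,\gamma_{k+1}\le(1-c_k)(\gamma_k-\varepsilon_k/c_k). \tag{7}$$

*Then its error is at least $\gamma_{n+1}$ on some polyhedral $f\in F_N(L,D)$ satisfying*

$$f(0)-\min f=\gamma_{n+1}+\sum_{k=1}^n\varepsilon_k/c_k. \tag{8}$$

*Moreover, there is a polytope $X$, independent of the method, that contains $0$ and a minimizer of $f$, and for which $\gamma_1$ is admissible at $0$.*

*Proof.* (i) *Construction.* Choose $n+1$ mutually orthogonal subspaces of dimension $q$. In the $i$th, let $E_i$ be the vertex set of a regular simplex: $q+1$ unit vectors with sum zero and pairwise inner products $-1/q$. Put

$$a=D/\sqrt{n+1},\qquad \beta_1=0,\qquad \beta_{k+1}=\beta_k-\varepsilon_k/c_k,\qquad I_1=\{1,\dots,n+1\}.$$

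For $k=1,\dots,n+1$ in turn, define

$$s_k(y)=\max\{\langle u,y\rangle:u\in E_i,\ i\in I_k\},\qquad U_k=\beta_k+(\gamma_k/a)s_k .$$

When the method names $x^k$, choose a vector $u_k$ attaining $s_k(x^k)$. Obtain $I_{k+1}$ by deleting from $I_k$ the index $i$ with $u_k\in E_i$. Put $\ell_k=\beta_k+(\gamma_k/a)\langle u_k,\cdot\rangle$, and define

$$h_1=\ell_1,\qquad h_{k+1}=\max\{h_k,\ (1-c_k)h_k+c_kU_{k+1},\ \ell_{k+1}\}. \tag{9}$$

For $k\le n$, answer the $k$th call with $C_{\varepsilon_k}\max\{h_k,U_{k+1}\}(x^k)$. Both $h_k$ and $U_{k+1}$ are known at that time. After the output $x^{n+1}$ has been named, put

$$f=\max\{h_{n+1},\ \beta_{n+1}-\gamma_{n+1}\}.$$

(ii) *Consistency.* By (7), $\gamma_{k+1}\le\gamma_k-\varepsilon_k/c_k$. Hence all slopes have norm at most $\gamma_1/a\le L$. Since $s_k\ge s_{k+1}\ge0$, we also have $U_{k+1}\le U_k-\varepsilon_k/c_k$. Therefore

$$h_k(x^k)\ge\ell_k(x^k)=U_k(x^k)\ge U_{k+1}(x^k)+\varepsilon_k/c_k .$$

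For $j>k$ we have $\ell_j\le U_j\le U_{k+1}$, so (9) gives $h_j\le\max\{h_k,U_{k+1}\}$ by induction on $j$. The constant in the definition of $f$ is also below $U_{k+1}$, and $f\ge h_{k+1}$. Thus (6) holds with $h=h_k$, $U=U_{k+1}$ and $c=c_k$. By Lemma 4.1, every answer given is the true answer for $f$.

(iii) *The minimizer.* Let $y^*=-a\sum_{k=1}^{n+1}u_k$. Then $|y^*|=D$, $\ell_k(y^*)=\beta_k-\gamma_k$ and $U_k(y^*)=\beta_k+\gamma_k/q$. We claim that $h_k(y^*)\le\beta_k-\gamma_k$. This holds for $k=1$. If it holds for $k$, then

$$h_k(y^*)\le\beta_{k+1}-(\gamma_k-\varepsilon_k/c_k)\le\beta_{k+1}-\gamma_{k+1},$$

and, by (7),

$$(1-c_k)h_k(y^*)+c_kU_{k+1}(y^*)\le\beta_{k+1}-(1-c_k)(\gamma_k-\varepsilon_k/c_k)+c_k\gamma_{k+1}/q\le\beta_{k+1}-\gamma_{k+1}.$$

The claim for $k+1$ now follows from (9). Hence $y^*$ minimizes $f$, and $\min f=\beta_{n+1}-\gamma_{n+1}$.

(iv) *Conclusion.* We have $f(x^{n+1})\ge\ell_{n+1}(x^{n+1})=U_{n+1}(x^{n+1})\ge\beta_{n+1}$, so the error is at least $\gamma_{n+1}$. Since $\ell_1\le f\le U_1$, we have $f(0)=0$, which gives (8), and $\ell_1$ is a tangent at $0$. Finally, the polytope $X=-a\sum_i\operatorname{conv}E_i$ contains $0$ and $y^*$, and $\ell_1\ge-\gamma_1$ on $X$. ∎

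**THEOREM 4.3.** *Let $n,q\ge1$ be integers, $N\ge q(n+1)$, $\theta=1+1/q$ and $G=LD/\sqrt{n+1}$. Consider a deterministic method with $n$ calls whose tolerances satisfy $\sum_k\sqrt{\varepsilon_k}\le B$, whatever answers it receives. If $\theta B^2<G$, then on some polyhedral $f\in F_N(L,D)$ its error is at least*

$$\bigl(\sqrt G-\sqrt\theta\,B\bigr)^2. \tag{10}$$

*In particular, if $N\ge n+1$, all $\varepsilon_k\le\varepsilon$ and $8n^2\sqrt{n+1}\le LD/\varepsilon$, its worst-case error is at least $LD/(4\sqrt{n+1})$.*

*Proof.* In Proposition 4.2 take

$$\gamma_1=G,\qquad \sqrt{\gamma_{k+1}}=\sqrt{\gamma_k}-\sqrt{\theta\varepsilon_k},\qquad c_k=\sqrt{\varepsilon_k/(\theta\gamma_k)}.$$

The right side of the recursion stays positive because $\theta B^2<G$. Hence $\theta c_k<1$. We have $\gamma_k-\varepsilon_k/c_k=(1-\theta c_k)\gamma_k$ and $\gamma_{k+1}=(1-\theta c_k)^2\gamma_k$. So (7) reduces to $(1+c_k/q)(1-\theta c_k)\le1-c_k$, which holds because the left side equals $1-c_k-\theta c_k^2/q$. This proves (10).

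For the last assertion take $q=1$ and $B=n\sqrt\varepsilon$. Then $\theta B^2\le G/4$. ∎

The basic algorithm is optimal even in its constant.

**COROLLARY 4.4.** *Fix $G>0$ and tolerances $\varepsilon_1,\dots,\varepsilon_n$. Consider minimizing a convex $f\colon R^N\to R$ over a known compact convex set $X$, given a point at which $G$ is admissible. The supremum, over $N$, $X$ and this point, of the least worst-case value of $f(x^{n+1})-\min_Xf$ attainable by deterministic methods with output in $X$ equals*

$$\Bigl(\max\Bigl\{0,\ \sqrt G-\sum_{k=1}^n\sqrt{\varepsilon_k}\Bigr\}\Bigr)^2 .$$

*Algorithm 2.2 guarantees this value.*

*Proof.* The guarantee follows from Theorem 3.1. If the displayed value is positive, apply the proof of Theorem 4.3 with $L=G$, $D=\sqrt{n+1}$ and the polytope of Proposition 4.2, and let $q\to\infty$. ∎

## 5. Modifications

We consider two further advantages that a method might be given: a bound on the initial error, and randomization.

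Let $T$ be the least $n$ such that, in every dimension, some deterministic method with $n$ calls of tolerance $\varepsilon$ has error at most $\eta$ on all $f\in F_N(L,D)$ with $f(0)-\min f\le\Delta$.

**THEOREM 5.1.** *Let $0<\varepsilon\le\Delta\le LD$ and $0\le\eta<\Delta/2$. Put $K=LD/\varepsilon$, $M=\Delta/\varepsilon$ and $\Lambda=\ln(2+KM^{-5/4})$. Then $T$ lies between two positive absolute constant multiples of*

$$\mu=\min\bigl\{(LD/\eta)^2,\ K^{2/5},\ \sqrt{M\Lambda},\ M\bigr\},$$

*where the first term is omitted if $\eta=0$.*

*Proof.* (i) *Upper bounds.* The first two terms come from (C) and Theorem 3.2. Let $X=\{|x|\le D\}$. Algorithm 2.2, started at $0$, stops within $M+1$ calls, because $d_k>\varepsilon$ in (3). It remains to obtain the third term when $\Lambda\le M$.

Put $\sigma=LM^{-1/4}$. Then $f+\sigma|\cdot|\in F_N(2L,\Delta/\sigma)$, and $2L\Delta/(\sigma\varepsilon)=2M^{5/4}$. By (5) and Theorem 3.2, a minimizer $w$ of this function is found in $O(\sqrt M)$ calls. Comparison with $0$ and with a minimizer of $f$ gives $f(w)\le f(0)$ and $w\in X$. Since $f$ has a subgradient of norm at most $\sigma$ at $w$, the number

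$$G_1=2\sigma D=2\Delta KM^{-5/4}\le2\Delta e^\Lambda$$

is admissible at $w$.

Run Algorithm 2.2 from $w$, and suppose that it has not stopped after $n=\lceil2\sqrt{M\Lambda}\rceil$ iterations. We have $\sum_{k\le n}d_k\le\Delta$, and $\ln(1+\varepsilon/d)$ is convex and decreasing in $d$. Jensen's inequality (used similarly for ball oracles in [12]) and (3) give

$$G_{n+1}\le G_1(1+n/M)^{-n}\le G_1e^{-2\Lambda}\le\Delta .$$

Here we used $\ln(1+2s)\ge s$ for $s=\sqrt{\Lambda/M}\le1$, and $\Lambda\ge\ln2$. By (3), at most $1+\sqrt M$ further calls are made. The total is $O(\sqrt{M\Lambda})$.

(ii) *Lower bound.* We show that no $n\le\mu/200$ suffices. For $n=0$, use Proposition 4.2 with $\gamma_1=\Delta$. For $n\ge1$, put $M'=\min\{M,K/(5\sqrt n)\}$. We claim that

$$4n\le M',\qquad M'\varepsilon>2\eta,\qquad M'\exp(6n^2/M')\le K/\sqrt{2n}. \tag{11}$$

Suppose first that $M'=K/(5\sqrt n)$. Then $n^2/M'=5n^{5/2}/K<1/6$. This gives the first inequality, and also the third, since $e/5<1/\sqrt2$. The second follows from $M'\varepsilon=LD/(5\sqrt n)$ and $200n\eta^2\le(LD)^2$.

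Suppose next that $M'=M$. The first two inequalities are immediate. Put $s=n^2/M$. If $s\le1/6$, the third follows from $M\le K/(5\sqrt n)$. If $s>1/6$, then $\Lambda\ge200^2s$ yields

$$KM^{-5/4}=e^\Lambda-2\ge\sqrt2\,s^{1/4}e^{6s}.$$

This is the third inequality, because $\sqrt n=(sM)^{1/4}$. So (11) holds.

Now take $q=1$, $c_k=c=2n/M'\le1/2$, and

$$\gamma_{n+1}=M'\varepsilon/2,\qquad \gamma_k=\frac\varepsilon c+\frac{1+c}{1-c}\,\gamma_{k+1}.$$

Then (7) holds with equality, and the right side of (8) is $M'\varepsilon\le\Delta$. Since $(1+c)/(1-c)\le e^{3c}$, (11) gives

$$\gamma_1\le M'\varepsilon e^{3cn}\le LD/\sqrt{n+1}.$$

Proposition 4.2 yields an error of at least $M'\varepsilon/2>\eta$. ∎

For $\Delta=LD$ the restriction on $f(0)-\min f$ is vacuous, and we obtain the order stated in the abstract. For $\eta=0$ and large $M$, the theorem shows that the count $\Delta/\varepsilon$ familiar from ε-descent [3] has the optimal order only when $K$ is exponentially large in $M$.

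The construction of Section 4 depends on the trial points, so it does not apply to randomized methods. For these we use a random orthonormal frame, as in [14] and [4]. The new difficulty is that the function must hide its undiscovered directions from (1) without being adapted to the calls. Randomized methods are assumed to be measurable, and their trial points are unrestricted.

**THEOREM 5.2.** *Let $m=n+1$, $LD/\varepsilon\ge1400\,m^{5/2}$ and $N\ge m+648\,m^2\ln(8m^2)$. For every randomized method with $n$ calls of tolerance at most $\varepsilon$, there is an $f\in F_N(L,D)$ on which its error exceeds $LD/(20\sqrt m)$ with probability at least $3/4$.*

*Proof.* We work with tolerances at most $1$ and rescale at the end. Put $\kappa=12m$, $r=6\kappa$ and $A=mr=72m^2$. Define the differentiable convex functions

$$\Gamma(s)=\begin{cases}s,&s\ge0,\\ s+s^2/(4A),&-A\le s\le0,\\ s/2-A/4,&s\le-A,\end{cases}\qquad H(s)=\begin{cases}s^2/2,&|s|\le3,\\ 3|s|-9/2,&|s|\ge3.\end{cases}$$

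The function $\Gamma$ is increasing, $\Gamma(s)\ge s$ everywhere, and $\Gamma(s)\le s/2$ for $s\le0$.

Let $v_1,\dots,v_m$ be orthonormal. Let $P_t$ be the orthogonal projection onto $\{v_1,\dots,v_t\}^\perp$, with $P_0$ the identity. For $1\le t\le m$ put

$$p_t(y)=\max_{j\le t}\,[\kappa\langle v_j,y\rangle-(j-1)r],\qquad Q_t(y)=\Gamma(p_t(y))+\sum_{j\le t}H(\langle v_j,y\rangle)+\tfrac12|P_ty|^2,$$

and let $Q=\max\{Q_m,-2A\}$. These functions are convex and vanish at $0$. Put

$$S=C_{2A}Q(0),\qquad S_t=C_{2A}Q_t(0),\qquad f=\max_{\ell\in S}\ell,\qquad f_t=\max_{\ell\in S_t}\ell .$$

Note that $f_t$ depends only on $v_1,\dots,v_t$.

(i) *We have $f\in F_N(29m,48m^{3/2})$ and $\min f=-2A$.*

The constant $-2A$ belongs to $S$, so $-2A\le f\le Q$. At $y^*=-48m\sum_jv_j$ we have $Q_m(y^*)\le-24m\kappa+144m^2=-2A$. Thus $y^*$ is a minimizer, and its norm is $48m^{3/2}$.

Next, $Q(y)\le\kappa|y|+|y|^2/2$. Hence the slope $g$ of any member of $S$ satisfies $-2A+s|g|\le\kappa s+s^2/2$ for all $s>0$. Taking $s=2\sqrt A$ gives $|g|\le\kappa+2\sqrt A\le29m$.

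(ii) *If $|\langle v_j,x\rangle|\le1$ for all $j\ge t$, then $Q(x)=Q_t(x)>-A$ and $C_1Q(x)=C_1Q_t(x)$.*

Put $\omega=-(t-\frac12)r$ and

$$W=\{y:\ |P_t(y-x)|\le2,\ \ p_t(y)\ge\omega\}.$$

Since $p_t(x)\ge-\kappa-(t-1)r=\omega+2\kappa$, the point $x$ is interior to the closed set $W$. For $y\in W$ and $j>t$ we have $|\langle v_j,y\rangle|\le3$, and therefore

$$\kappa\langle v_j,y\rangle-(j-1)r\le3\kappa-tr=\omega .$$

So on $W$ we have $p_m=p_t$, and the terms $H(\langle v_j,y\rangle)$ with $j>t$ are quadratic. It follows that $Q_m=Q_t\ge\omega>-A$ on $W$, and hence $Q=Q_t$ there.

It now suffices to show that an affine $\ell$ with $\ell(x)\ge Q_t(x)-1$ and $\ell\le Q_t$ on $W$ lies below both $Q$ and $Q_t$ everywhere. Consider a ray from $x$ that is not contained in $W$, and let $[x,y]$ be its longest initial segment in $W$. Put $x_s=x+s(y-x)$ and $\varphi(s)=Q_t(x_s)$. With $\varphi'_-$ denoting the left derivative, we claim that

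$$\varphi(0)-\varphi(1)+\varphi'_-(1)\ge2. \tag{12}$$

Each convex summand of $Q_t$ makes a nonnegative contribution to the left side, and one of the two constraints defining $W$ is active at $y$. If $|P_t(y-x)|=2$, the quadratic summand contributes $2$. If $p_t(y)=\omega$, the left derivative of $p_t(x_s)$ at $s=1$ is at least $\omega-p_t(x)$. The first summand then contributes at least

$$\Gamma(p_t(x))-\Gamma(\omega)-\Gamma'(\omega)(p_t(x)-\omega)\ge\frac{(2\kappa)^2}{4A}=2,$$

because $p_t(x)\ge\omega+2\kappa$ and $[\omega,\omega+2\kappa]\subset[-A,0]$. This proves (12).

Let $\lambda(s)=\varphi(1)+(s-1)\varphi'_-(1)$. By (12), $\lambda(0)<\ell(x)$, while $\lambda(1)\ge\ell(y)$. Thus $\lambda(s)\ge\ell(x_s)$ for $s\ge1$. Both $Q(x_s)$ and $Q_t(x_s)$ are convex in $s$ and equal $\varphi$ on $[0,1]$, so both are at least $\lambda(s)$. This proves (ii).

(iii) *If*

$$|\langle v_j,x\rangle|\le|P_{t-1}x|/(18m)\quad\text{for all } j\ge t, \tag{13}$$

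*then $C_1f(x)=C_1f_t(x)$ and $f(x)>-A$.*

The function $f_t$ is the model of $Q_t$ at $0$ with tolerance $2A$. Lemma 2.1 gives $\tau\in(0,1]$ such that $x'=\tau x$ satisfies

$$Q_t(x')=-2A(1-\tau)+\tau f_t(x). \tag{14}$$

Let $\ell^*\in S_t$ attain $f_t(x)$. By (14), $\ell^*$ is a tangent of $Q_t$ at $x'$. Since $Q_t-\frac12|P_t\cdot|^2$ is convex,

$$\tfrac12|P_tx'|^2\le Q_t(0)-\ell^*(0)\le2A .$$

Condition (13) is homogeneous, so it holds for $x'$. Hence

$$|P_{t-1}x'|^2=|P_tx'|^2+\langle v_t,x'\rangle^2\le288m^2+|P_{t-1}x'|^2/324,$$

which gives $|P_{t-1}x'|\le18m$. By (13) again, (ii) applies at $x'$.

Let $\ell$ be affine with $\ell(0)\ge-2A$ and $\ell(x)\ge f_t(x)-1$. By (14), $\ell(x')\ge Q_t(x')-1$. By (ii), $\ell\le Q$ if and only if $\ell\le Q_t$. Thus $S$ and $S_t$ have the same members satisfying $\ell(x)\ge f_t(x)-1$. In particular, $f(x)=f_t(x)$.

By (A), each member of $C_1f(x)$ or of $C_1f_t(x)$ lies below one of these common members. So the two sets of cuts coincide. Finally, (14) and $Q_t(x')>-A$ give $f(x)=-2A+(Q_t(x')+2A)/\tau>-A$.

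(iv) *The random frame.*

Choose $(v_1,\dots,v_m)$ uniformly among orthonormal frames, independently of the method's random choices, and fix the latter. Consider an auxiliary run in which the $t$th call is answered for $f_t$ in place of $f$. Its point $x^t$ depends only on $v_1,\dots,v_{t-1}$. Given these vectors, each $v_j$ with $j\ge t$ is uniform on the unit sphere of the range of $P_{t-1}$, a space of dimension greater than $N-m$.

For $v$ uniform on the unit sphere of $R^d$ and a fixed unit vector $e$, the probability that $|\langle v,e\rangle|>s$ is at most $2\exp(-ds^2/2)$ [2, Lemma 2.2]. Therefore (13) holds with $x=x^t$ for every $t\le m$, except with probability at most

$$2m^2\exp\bigl(-(N-m)/(648m^2)\bigr)\le1/4 .$$

When it holds, (iii) shows by induction that the auxiliary run is the true run on $f$. By (i) and (iii), the error of the output $x^m$ then exceeds $A$. Averaging over the method's random choices, we find a single frame for which the error exceeds $A$ with probability at least $3/4$.

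To rescale, put $L_0=29m$ and $D_0=48m^{3/2}$, and replace $f$ by

$$y\mapsto\frac{LD}{L_0D_0}\,f(D_0y/D).$$

This function belongs to $F_N(L,D)$. A call of tolerance $\varepsilon$ for it corresponds to a call for $f$ of tolerance $1392\,m^{5/2}\varepsilon/(LD)\le1$. The error $A$ becomes $72LD/(1392\sqrt m)>LD/(20\sqrt m)$. ∎

## 6. Conclusions

For Lipschitzian convex functions in high dimension, calculating additional ε-subgradients, as proposed in [9], cannot improve on the worst-case order $LD/\sqrt n$ until the number of trial points is of order $(LD/\varepsilon)^{2/5}$. At that order the complete sets of cuts suffice for exact minimization. For deterministic methods with varying tolerances, the bounds are governed by $\sum_k\sqrt{\varepsilon_k}$. Reducing the tolerance thus limits the information that additional subgradients can carry.

The methods of Sections 2 and 3 serve to show that the lower bounds are sharp. Minimizing the complete model may be as hard as minimizing $f$, and we make no claim about arithmetic work. We have not determined the complexity in fixed dimension, or how many cuts per trial point are needed to reach the exponent $2/5$.
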